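# Minimum-norm fixed points of Lipschitz pseudocontractions on product sets in ℓ₁-sums

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be an $\ell_1$-sum of finite-dimensional blocks, let $C\subset X$ be a product of closed convex sets, and let $T:C\to C$ be an $L$-Lipschitz pseudocontraction with a fixed point. The fixed point set need not be convex, and the regularization path can end at twice the least norm. We show that constrained paths nevertheless recover the minimum. If there are finitely many blocks, all Euclidean, and $C$ lies in the ball of radius $R$, then a number of evaluations of $T$ polynomial in $\dim X$, $L$ and $R/\varepsilon$ yields a point with residual at most $\varepsilon$ and norm at most $\varepsilon$ above the minimum. For infinitely many blocks of bounded dimension, in particular in $\ell_1$, an explicit sequence approaches the set of minimum-norm fixed points in norm. On boxes in $\ell_1^d$, a rational approximation ratio in $[1,2]$ is attainable in polynomial time if and only if it is attainable for minimum vertex cover.

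*2020 Mathematics Subject Classification.* 47H09, 47J26, 68Q25.

*Key words and phrases.* Pseudocontraction, minimum-norm fixed point, path, $\ell_1$-sum, vertex cover.

## 1. Introduction

The fixed points of a pseudocontraction $T$ are the zeros of the accretive operator $I-T$. When there are many of them, one usually asks for one of least norm. In a Hilbert space, Dong, Yao, Chen and Liou [5] proved for Lipschitz $T$ that the path
$$x_t=(1-\beta)P_C[(1-t)x_t]+\beta Tx_t\tag{1.1}$$
converges to the minimum-norm fixed point as $t\to0^+$, whether or not $0\in C$. They also treated a discretization of (1.1), under an additional hypothesis on its iterates.

For sparse solutions one minimizes the $\ell_1$ norm, and for group-sparse solutions a sum of Euclidean norms. Here the Hilbert space picture fails already in the plane. The mapping
$$Tx=x+(1-\max\{x_1,x_2\})(1,1)\tag{1.2}$$
is $\ell_1$-nonexpansive on $[0,1]^2$. Its fixed points form two sides of the square, and (1.1) converges to $(1,1)$, the fixed point of *largest* norm. We therefore face a nonconvex global optimization problem over a set known only through evaluations of $T$.

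The standard Banach space results do not apply. Reich's theorem on the path [15] assumes uniform smoothness. The method of Matsushita and Takahashi [14], which finds the nearest fixed point, assumes uniform convexity. The recent algorithms for $\ell_p$-contractions [2, 3, 8] find some approximate fixed point, without minimizing its norm.

Put $m(T)=\inf\{\|p\|:Tp=p\}$. We say that a method attains *ratio* $\rho$ if, given $R\ge m(T)$ and $0<\varepsilon\le R$, it returns $x\in C$ with
$$\|x-Tx\|\le\varepsilon,\qquad \|x\|\le\rho\,m(T)+\varepsilon.\tag{1.3}$$
We prove the following for $L$-Lipschitz pseudocontractions on products of closed convex sets.

- In a finite $\ell_1$-sum of Euclidean spaces of arbitrary dimensions, with $C$ inside the ball of radius $R$, ratio 1 needs only polynomially many evaluations in $\dim X$, $L$ and $R/\varepsilon$ (Theorem 3.6).
- For finitely many blocks of bounded dimension and arbitrary norms, polynomially many evaluations locate all fixed points of norm at most $R$. For infinitely many such blocks, we obtain strong convergence to the set of minimum-norm fixed points (Theorem 3.5).
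- In $\ell_1^d$, a rational ratio in $[1,2]$ is attainable in polynomial *time* exactly when it is for vertex cover. For order-preserving mappings, ratio 1 is attainable in polynomial time (Theorem 3.9).

The first two statements count evaluations of $T$ only; the third explains why. Theorem 3.10 gives lower bounds for deterministic methods.

The closest earlier work is discrete. Feder [6, 7] described the fixed points of nonexpansive mappings of the Boolean cube by two-variable clauses, computed these clauses efficiently, related optimization over them to vertex cover, and studied products of graphs. Behind such descriptions lies the majority principle of Baker and Pixley [1]; see also [9] for two-variable constraints. Theorems 3.5 and 3.9 are continuous counterparts of Feder's results. Exact fixed points are no longer available, and what replaces them is a quantitative Helly inequality for the path (Theorem 3.3). Theorem 3.6 needs a further rigidity argument, since even one large Euclidean block is too big to tabulate.

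## 2. Preliminaries

Let $2\le d\le\infty$, and let $X_1,X_2,\dots$ be $d$ nonzero finite-dimensional real normed spaces, called *blocks*, with norms $|\cdot|$. Let $X$ be the space of all $x=(x_i)$ with $\|x\|=\sum_i|x_i|<\infty$. Let $C_i\subset X_i$ be closed and convex, and assume that
$$C=\{x\in X:x_i\in C_i\text{ for all }i\}\neq\emptyset .$$
Fix $u\in C$ such that each $u_i$ has least norm in $C_i$.

Throughout, $T:C\to C$ is $L$-Lipschitz with $L\ge1$, has a fixed point, and is a *pseudocontraction*:
$$\|x-y\|\le\|x-y+\lambda((I-T)x-(I-T)y)\|,\qquad x,y\in C,\ \lambda>0.$$
Nonexpansive mappings are examples. Constants implied by $O(\cdot)$ are absolute.

A *window* in $C_i$ is $C_i$ itself, a point of $C_i$, or, if $X_i=\mathbb R$, a nonempty closed subinterval of $C_i$. The nearest point mapping $P_W$ of $C_i$ onto a window $W$ is nonexpansive, and
$$|a-b|=|a-P_Wa|+|P_Wa-b|,\qquad a\in C_i,\ b\in W.\tag{2.1}$$
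A *cell* $B$ is obtained from $C$ by restricting finitely many blocks to windows. Its projection $P_B$ acts blockwise and satisfies (2.1) in the norm of $X$.

The first lemma is standard; compare [13].

**Lemma 2.1.** *Let $\beta\in(0,1)$, $t\in(0,1]$, and let $Q:C\to C$ be $(1-t)$-Lipschitz. Put $G=I-(1-\beta)Q-\beta T$ and $\mu=(1-\beta)t$. Then $G$ has a unique zero $x^*\in C$. For $v\in C$ and $0<h\le\mu/(2(L+1)^2)$, we have $v-hGv\in C$ and*
$$\mu\|v-x^*\|\le\|Gv\|,\qquad \|v-hGv-x^*\|\le(1-h\mu/4)\|v-x^*\|.$$

*Proof.* We have $I+hG=(1+h(1-\beta))I+h\beta(I-T)-h(1-\beta)Q$. Hence, for all $h>0$,
$$\|(I+hG)x-(I+hG)y\|\ge(1+h\mu)\|x-y\|.$$
Thus $I-G$ is a continuous strong pseudocontraction of a closed convex set into itself, and has a unique fixed point by Deimling's theorem [4]. Taking $y=x^*$ gives the first inequality.

The point $v'=v-hGv$ is a convex combination of $v,Qv,Tv$. Since $G$ is $(L+1)$-Lipschitz,
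$$(1+h\mu)\|v'-x^*\|\le\|v-x^*+h(Gv'-Gv)\|\le(1+h^2(L+1)^2)\|v-x^*\|.$$
This gives the second inequality. ∎

Let $\lambda=\beta/(1-\beta)$. Taking $Q\equiv w$ defines the resolvent $J:C\to C$ by $Jw+\lambda(I-T)Jw=w$. It is nonexpansive, has the same fixed points as $T$, and satisfies
$$\lambda\|Jw-TJw\|=\|w-Jw\|\le\lambda\|w-Tw\|.\tag{2.2}$$

The next lemma adapts the centerpoint method of [2, 8] to a convex domain.

**Lemma 2.2.** *Let $D=\dim X<\infty$, $\operatorname{diam}C\le1$ and $c,\eta\in(0,1/2]$. Suppose that $V:C\to C$ satisfies $\|Vz-x^*\|\le(1-c)\|z-x^*\|$ for all $z\in C$, where $x^*\in C$ is unknown. Then $O(D^2\log(1/(c\eta)))$ evaluations of $V$ yield a point of $C$ within $\eta$ of $x^*$.*

*Proof.* Put $\xi=c^2\eta/8$. Mollifying the norm gives a smooth convex 1-Lipschitz function $f$ within $\xi$ of it. Start with a $\xi$-net $\Gamma$ of $C$ having at most $(3/\xi)^D$ points.

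For $z\in C$, let $Z(z)$ be the intersection of the sets $\operatorname{conv}\{\nabla f(z-q):q\in\Gamma'\}$ over all $\Gamma'\subset\Gamma$ with $|\Gamma'|>\frac D{D+1}|\Gamma|$. By Helly's theorem $Z(z)\ne\emptyset$, and $Z$ has closed graph. Apply Kakutani's theorem to $(z,g)\mapsto\operatorname{argmin}_C\langle g,\cdot\rangle\times Z(z)$. We get $z\in C$ and $g\in Z(z)$ with $\langle g,x-z\rangle\ge0$ for all $x\in C$.

Evaluate $Vz$ and delete every $q\in\Gamma$ with $\langle\nabla f(z-q),Vz-z\rangle\ge0$. Since $\langle g,Vz-z\rangle\ge0$, at least a fraction $1/(D+1)$ is deleted. Repeat until $\Gamma$ is empty.

When a point $q$ within $\xi$ of $x^*$ is deleted, convexity gives $f(Vz-q)\ge f(z-q)$, so $c\|z-x^*\|\le4\xi$. For every $z$ we have $c\|z-x^*\|\le\|Vz-z\|\le2\|z-x^*\|$. Hence the evaluated point with least $\|Vz-z\|$ is within $8\xi/c^2=\eta$ of $x^*$. ∎

The last lemma is the usual $\ell_1$ argument; compare [10].

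**Lemma 2.3.** *Let $w^n\in C$ converge blockwise to $w\in X$. Then $\|w^n\|-\|w^n-w\|\to\|w\|$. If also $\|w^n-Tw^n\|\to0$, then $Tw=w$. In particular, $m(T)$ is attained.*

*Proof.* For each $z\in X$, dominated convergence gives $\|w^n-z\|-\|w^n-w\|\to\|w-z\|$. The first assertion is the case $z=0$. For $z=Jw$, the left side is at most $\|w^n-Jw^n\|$, which tends to zero by (2.2). For attainment, take a blockwise convergent minimizing sequence and use Fatou's lemma. ∎

## 3. Main results

We begin with the path (1.1), allowing another mapping in place of $P_C$.

**Algorithm 3.1.** *Let $\beta,t\in(0,1)$ and let $S:C\to C$ be nonexpansive. Define $x\in C$ by*
$$x=(1-\beta)S[(1-t)x+tu]+\beta Tx.\tag{3.1}$$
*When $S=P_B$ for a cell $B$, denote this point by $x_B$, and put $y_B=P_B[(1-t)x_B+tu]$.*

**Remark 3.2.** By Lemma 2.1, equation (3.1) has exactly one solution. Put
$$Uw=(1-t)Jw+tu,\qquad \varphi(w)=\|w-Uw\|+t\|w-u\|,\qquad \Phi(B)=\varphi(y_B).$$
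Then $x_B=Jy_B$ and $y_B=P_BUy_B$. The mapping $U$ is $(1-t)$-Lipschitz and $\varphi$ is 2-Lipschitz. Since $w-Uw=(1-t)(w-Jw)+t(w-u)$,
$$(1-t)\|w-Jw\|\le\varphi(w)\le\|w-Jw\|+2t\|w-u\|.\tag{3.2}$$

Although $\varphi$ need not be convex, the path minimizes it globally on every cell, and these minima are controlled by pairs of constraints.

**Theorem 3.3.** *For every cell $B$ we have $\Phi(B)=\min_B\varphi$. If $k\ge2$ cells $B_1,\dots,B_k$ have a common point, then*
$$\Phi(B_1\cap\dots\cap B_k)\le\sum_{j<l}\Phi(B_j\cap B_l).\tag{3.3}$$

*Proof.* Let $y=y_B$ and $z=Uy$. For every $w\in C$,
$$\|z-w\|\le(1-t)\|y-w\|+\|Uw-w\|.\tag{3.4}$$
If $w\in B$, the left side equals $\|z-y\|+\|y-w\|$ by (2.1). Thus $\|z-y\|+t\|y-w\|\le\|Uw-w\|$. Adding $t\|w-u\|$ gives $\varphi(y)\le\varphi(w)$.

We prove (3.3) by induction, the case $k=2$ being trivial. Let $B=\bigcap_jB_j$, let $y,z$ be as above, and let $y^l$ minimize $\varphi$ on $\bigcap_{j\ne l}B_j$.

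Fix a block $i$. By the form of the windows, there is an index $j$ with $(P_{B_j}z)_i=(P_Bz)_i=y_i$. The $k-1$ points $y^l$ with $l\neq j$ lie in $B_j$, so they satisfy
$$|z_i-y_i^l|=|z_i-y_i|+|y_i-y_i^l|.$$
The remaining point satisfies $|z_i-y^j_i|\ge|y_i-y^j_i|-|z_i-y_i|$. Summing over $l$ and $i$, we obtain
$$\sum_l\|z-y^l\|\ge(k-2)\|z-y\|+\sum_l\|y-y^l\|.$$
Together with (3.4), this gives
$$(k-2)\|z-y\|+t\sum_l\|y-y^l\|\le\sum_l\|Uy^l-y^l\|.$$
Adding $t\sum_l\|y^l-u\|$ yields $(k-2)\varphi(y)\le\sum_l\varphi(y^l)$. Now apply the induction hypothesis to each term. Every pair occurs $k-2$ times, and (3.3) follows. ∎

Next we discretize the path.

**Algorithm 3.4.** *Let $N$ be an integer with $2\le N\le d$, and let $0<\varepsilon\le R$. Put*
$$\beta=\frac12,\qquad t=\frac{\varepsilon}{300(L+2)N^2R},\qquad h=\frac t{4(L+1)^2}.$$

(a) *To test a cell $B$, start from $v_0=u$ and iterate*
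$$v_{n+1}=(1-h)v_n+\tfrac h2\big(P_B[(1-t)v_n+tu]+Tv_n\big)\tag{3.5}$$
*until $(1-ht/8)^n(\|u-P_Bu\|+\|u-Tu\|)\le t^2R$. Put $z=(1-t)v_n+tu$ and $\tilde y_B=P_Bz$. Accept $B$ if $\|z-\tilde y_B\|+t\|\tilde y_B-u\|\le10tR$.*

(b) *Given finite lists $\Gamma_i\subset\{a\in C_i:|a|\le R\}$, test every cell $\{x\in C:x_i=a,\ x_j=b\}$ with $i<j\le N$, $a\in\Gamma_i$ and $b\in\Gamma_j$. Let $\Sigma$ consist of the $g\in\Gamma_1\times\dots\times\Gamma_N$ all of whose pairs are accepted. Choose $g\in\Sigma$ with least $\sum_i|g_i|$, and return it, completed by the blocks $u_i$ for $i>N$. If $\Sigma=\emptyset$, return $u$.*

By Lemma 2.1, $\|v_n-x_B\|\le tR$. The tested quantity is a 1-Lipschitz function of $v_n$ whose value at $x_B$ is $\Phi(B)$. Also $\|w-Tw\|\le(L+2)\|w-Jw\|$, because $\lambda=1$. Hence (2.2), (3.2) and Theorem 3.3 give the following.

- **(A1)** If $w\in C$, $\|w\|\le R$, $\|w-Tw\|\le tR$ and $\operatorname{dist}(w,B)\le2tR$, then $\Phi(B)\le9tR$, so $B$ is accepted.
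- **(A2)** An accepted cell has $\Phi(B)\le11tR$. Every cell has $\varphi(\tilde y_B)\le\Phi(B)+2tR$.
- **(A3)** If $\varphi(w)\le150N^2tR$, then $\|w-Tw\|\le\varepsilon$.

If $m(T)\le R$ and $\operatorname{dist}(u,B)\le4R$, a test costs $O(L^2t^{-2}\log(L/t))$ evaluations.

**Theorem 3.5.** *Suppose that all blocks have dimension at most $s$. In Algorithm 3.4, let $\Gamma_i$ be a $tR$-net of $\{a\in C_i:|a|\le R\}$ with at most $(3/t)^s$ points. When $m(T)\le R$, the algorithm uses $(NLR/\varepsilon)^{O(s)}$ evaluations. Moreover:*

(i) *If $N=d<\infty$ and $m(T)\le R$, then every point of $\Sigma$ has residual at most $\varepsilon$, and every fixed point of norm at most $R$ is within $\varepsilon$ of $\Sigma$. The output attains ratio 1.*

(ii) *If $d=\infty$, let $x^N$ be the output for $R=N$ and $\varepsilon=1/N$. Then $\{x^N\}$ is relatively norm-compact, and all its cluster points are minimum-norm fixed points. In particular, it converges strongly if the minimum-norm fixed point is unique.*

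*Proof.* There are at most $N^2(3/t)^{2s}$ tests, which gives the count. We record two facts that hold for arbitrary lists.

First, let $g\in\Sigma$. Apply (3.3) to the cells $\{x_i=g_i\}$, $i\le N$. By (A2) and (A3),
$$\text{some }w\in C\text{ satisfies }w_i=g_i\ (i\le N)\text{ and }\|w-Tw\|\le\varepsilon.\tag{3.6}$$

Second, suppose that $p\in C$ satisfies
$$\|p\|\le R,\qquad\|p-Tp\|\le tR,\qquad \operatorname{dist}(p_i,\Gamma_i)\le tR\quad(i\le N).\tag{3.7}$$
By (A1), the list elements nearest to the $p_i$ form a member of $\Sigma$. Since $NtR\le\varepsilon/2$ and $|u_i|\le|p_i|$, the output has norm at most $\|p\|+\varepsilon/2$.

These two facts prove (i). In (ii), they give $\|x^N\|\le m(T)+1/N$ for $N\ge m(T)$. Every subsequence therefore has a further subsequence converging blockwise to some $x$ with $\|x\|\le m(T)$. The corresponding points from (3.6) have the same blockwise limit, so $Tx=x$ by Lemma 2.3. Thus $\|x\|=m(T)$, and along this subsequence
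$$\|x^N-x\|=\|x^N\|-\|x\|+o(1)\to0. \qquad ∎$$

For general norms on the blocks, exponential dependence on $s$ is unavoidable (Theorem 3.10). For Euclidean blocks it can be removed.

**Theorem 3.6.** *Suppose that $D=\dim X<\infty$, that all blocks are Euclidean, and that $\|x\|\le R$ on $C$. Then a deterministic method attains ratio 1 with $(DLR/\varepsilon)^{O(1)}$ evaluations of $T$.*

The proof replaces the nets by short lists. The idea is that if the approximate fixed points span a triangle in block $i$, then every other block either moves with block $i$ by an approximate similarity or can be decoupled from it, except near a few computable values. Over the blocks that move together, a suitably weighted path minimizes the norm.

**Lemma 3.7.** *Assume the hypotheses of Theorem 3.6 with $R=1/2$. Let $0<\omega\le\omega_0/D$, where $\omega_0$ is a sufficiently small absolute constant. A number of evaluations polynomial in $D$ and $\log(L/\omega)$ yields lists $\Gamma_i\subset C_i$ of size $O(D^3+\omega^{-1/2})$ for which some $p\in C$ satisfies*
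$$\|p-Tp\|\le\omega,\qquad\|p\|\le m(T)+\omega,\qquad\operatorname{dist}(p_i,\Gamma_i)=O(\sqrt{D\omega})\quad(i\le d).$$

*Proof.* Note that $\operatorname{diam}C\le1$. Put $\gamma=\omega^{250}$ and $K=11d^2$. For the *levels* $k=0,\dots,K$, define
$$\tau_k=\omega(\gamma/6)^{K-k},\qquad F_k=\{x\in C:\|x-Tx\|\le\tau_k\}.$$
For blocks $i\neq j$ and $\delta\ge\gamma$, call $(a,b)\in C_i\times C_j$ *$(k,\delta)$-good* if some $w\in F_k$, called a witness, satisfies $|w_i-a|+|w_j-b|\le\delta$.

**Step 1: four consequences of the path.** In this step, (3.1) is used with $t=\gamma/6$ and $\lambda=2/\tau_{k+1}$, where $k<K$.

*Running a mapping.* For any nonexpansive $S:C\to C$, we can compute $x\in F_{k+1}$ with
$$\|x-w\|\le\|Sx-w\|+\gamma,\qquad w\in F_k.\tag{3.8}$$
Indeed, by (2.2) the exact solution of (3.1) has residual at most $\tau_{k+1}/2$ and satisfies (3.8) with error $t+\lambda\tau_k=\gamma/2$. It suffices to approximate it within $\min\{\gamma/4,\tau_{k+1}/(2L+2)\}$. By Lemmas 2.1 and 2.2, this costs $O(D^4\log(L/\omega))$ evaluations. We call this *running $S$ at level $k$*.

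*Weighted minimization.* Let $A$ be a set of blocks, and let $g_j$ be convex and $\kappa_j$-Lipschitz for $j\in A$. Let $S_j$ be the proximal mapping of $\sqrt\gamma\,g_j$ on $C_j$ for $j\in A$, and the identity for $j\notin A$. The proximal inequality gives, for $j\in A$ and $a,b\in C_j$,
$$|S_ja-b|^2\le|a-b|^2-2\sqrt\gamma\,(g_j(a)-g_j(b))+\gamma\kappa_j^2.$$
Use $\sqrt{r^2+e}\le r+e/(2r)$ in (3.8). If $w\in F_k$ and $w_j\ne x_j$ for all $j\in A$, we obtain
$$\sum_{j\in A}\frac{g_j(x_j)-g_j(w_j)-\sqrt\gamma\,\kappa_j^2/2}{|x_j-w_j|}\le\sqrt\gamma.\tag{3.9}$$
In particular, take $A=\{j\}$ and $g_j=-\langle e,\cdot\rangle$ with $|e|=1$. The result, called an *$e$-extreme point*, satisfies
$$\langle e,w_j-x_j\rangle\le2\sqrt\gamma,\qquad w\in F_k.\tag{3.10}$$

*Gluing.* If all pairs of blocks of $q\in C$ are $(k,\delta)$-good, then
$$\operatorname{dist}(q,F_{k+1})\le3d^2\delta.\tag{3.11}$$
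Indeed, $\varphi\le\gamma$ on $F_k$, so each cell prescribing two blocks of $q$ has $\Phi\le3\delta$. By (3.2) and (3.3), $\|q-Jq\|\le3d^2\delta$. Also $Jq\in F_{k+1}$.

*Fermat points.* Let $(a^\nu,b^\nu)\in C_i\times C_j$, $\nu=0,1,2$, be $(k,\delta)$-good, and let $\theta\in[0,2]$. Put
$$M_a(z)=\theta|z-a^0|+|z-a^1|+|z-a^2|,$$
and define $M_b$ likewise. Then some $x\in F_{k+1}$ satisfies
$$M_a(x_i)\le\min M_a+12\delta,\qquad M_b(x_j)\le\min M_b+12\delta.\tag{3.12}$$
To see this, take three witnesses. Their weighted distance sum has a blockwise minimizer in $C$, since projecting onto a convex hull decreases Euclidean distances to its points. Let $S$ be constant with this value. Summing (3.8) with weights $\theta,1,1$ shows that every block of $x$ is optimal within $4\gamma$. Replacing the witnesses by the given pairs costs at most $8\delta$.

Let $\psi$ be the angle at $a^0$ between $a^1$ and $a^2$, with the convention $\psi=\pi$ if $a^0\in\{a^1,a^2\}$. Convexity gives
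$$M_a(z)\ge M_a(a^0)+(\theta-2\cos(\psi/2))|z-a^0|.\tag{3.13}$$
We shall also use the elementary inequality
$$2\cos(\psi/2)-2\cos(\psi'/2)\ge(\psi'-\psi)^2/5,\qquad0\le\psi\le\psi'\le\pi.\tag{3.14}$$

**Step 2: construction of the lists.** There is one stage for each block $i$, starting at level $k_0=11d(i-1)$. For every $j$, the $j$th block of the result of every run is put into $\Gamma_j$.

In stage $i$, compute at level $k_0$ the $\pm e$-extreme points for $e$ in an orthonormal basis of each block. Call this set $\mathcal V$. Choose $y^0,y^1\in\mathcal V$ maximizing $|y_i^0-y_i^1|$. If this distance is at least $2\sqrt\omega$, also compute at level $k_0$ the $\pm e$-extreme points for an orthonormal basis of $(y^1_i-y^0_i)^\perp$ in $X_i$. Look among them for a point $y^2$ whose $i$th block is at distance at least $\sqrt\omega$ from the line through $y_i^0,y_i^1$.

If either attempt fails, (3.10) places all $w_i$, $w\in F_{k_0}$, within $3\sqrt{D\omega}$ of a known line. Add to $\Gamma_i$ an $O(\sqrt{D\omega})$-net of that part of $C_i$, with $O(\omega^{-1/2})$ points, and end the stage. We call such a stage *thin*.

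Otherwise the triangle $\Delta=(y_i^0,y_i^1,y_i^2)$ has area at least $\omega$. Its diameter is at most 1. Hence its sides have length at least $2\omega$, and every line is at distance at least $\omega/2$ from one of its vertices. Put
$$\kappa_j=|y_j^0-y_j^1|/|y_i^0-y_i^1|\le1/\omega.$$
Start with $A=\{1,\dots,d\}$ and $k=k_0+1$, and perform the following round.

1. Compute $y\in F_{k+1}$ by weighted minimization at level $k$, with $g_j=\kappa_j|\cdot|$ for $j\in A$.
2. For each $j\in A\setminus\{i\}$ and each of the six cells $B=\{x_i=y_i^{\nu'},\,x_j=y_j^\nu\}$ with $\nu\ne\nu'$, run $P_B$ at level $k+9$. Remove $j$ from $A$ if one of the results is within $\omega^{50}$ of its cell.
3. If nothing was removed, end the stage. Otherwise increase $k$ by 10 and repeat.

There are at most $d$ rounds, so no level beyond $k_0+11d$ is used. All stages together require $O(D^3)$ runs.

Fix a stage that is not thin, and let $A,k,y$ now refer to its last round. For the cells just tested, (3.8) gives $\operatorname{dist}(x,B)\le2\operatorname{dist}(w,B)+\gamma$. Therefore:

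- **(B1)** If $j\notin A$, some pair $(y_i^{\nu'},y_j^\nu)$ with $\nu\ne\nu'$ is $(k,\omega^{50})$-good.
- **(B2)** If $j\in A\setminus\{i\}$, no such pair is $(k+9,\omega^{50}/3)$-good.

**Step 3: exchange rules.** Let $j\ne i$, and let $n>k_0$ be a level.

**(E1)** *Suppose that $(a^1,b)$, $(a^2,b)$ and $(a^0,b')$ are $(n,\delta)$-good, and that the angle at $a^0$ between $a^1$ and $a^2$ is at least $\psi\in(0,1]$. Then $(a^0,b)$ is $(n+1,240\delta/\psi^2)$-good. The same holds with the two blocks interchanged.*

Take $\theta=2-\psi^2/10$ in (3.12). By (3.13) and (3.14), $M_a$ grows away from $a^0$ with slope at least $\psi^2/10$. By the triangle inequality, $M_b=2|\cdot-b|+\theta|\cdot-b'|$ grows away from $b$ with at least the same slope. This proves (E1).

**(E2)** *Suppose that $(a,b)$ and $(a',b)$ are $(n,\delta)$-good, with $|a-a'|\ge r>0$. Then $(x_i,b)$ is $(n+2,\delta r^{-4}\omega^{-5})$-good for every $x\in F_n$.*

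Choose a vertex $y_i^\nu$ of $\Delta$ such that the triangle $(a,a',y_i^\nu)$ has area at least $r\omega/4$. Its angles are at least $r\omega/2$, so (E1) makes $(y_i^\nu,b)$ good. One of the three triangles joining $x_i$ to a side of this triangle has area at least $r\omega/12$. Its angle at $x_i$ is at least $r\omega/6$. A second use of (E1) proves (E2).

**(E3)** *Under the hypothesis of (E2), let $x,x'\in F_n$, and suppose that the angle at $x_j$ between $b$ and $x_j'$ is at least $\omega$. Then $(x_i',x_j)$ is $(n+3,\delta r^{-4}\omega^{-8})$-good.*

By (E2), the pair $(x_i',b)$ is good. Apply (E1), with the blocks interchanged, to $(x_i',b)$, $(x_i',x_j')$ and $(x_i,x_j)$.

**Step 4: the blocks in $A$ move by similarities.** Let $j\in A\setminus\{i\}$. We first claim that
$$\text{no }x,x'\in F_{k+6}\text{ satisfy }|x_i-x_i'|\ge\omega^{42}\text{ and }|x_j-x_j'|\le\omega^{229}.\tag{3.15}$$
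Suppose otherwise, and put $b=x_j$. There are $\nu\ne\nu'$ such that the angle at $y_j^\nu$ between $b$ and $y_j^{\nu'}$ is at least $\pi/6$. This holds by convention if two of the four points coincide. If they are distinct, two of the vectors $y_j^\nu-b$ make an angle of at most $2\pi/3$, and we use the angle sum of the corresponding triangle. By (E3), the pair $(y_i^{\nu'},y_j^\nu)$ is $(k+9,\omega^{53})$-good. This contradicts (B2).

Next let $x^0,x^1,x^2\in F_{k+5}$, with $|x_i^1-x_i^0|$ and $|x_i^2-x_i^0|$ at least $\omega/2$. Let $\psi_i,\psi_j$ be the angles at $x^0$ in the two blocks. We claim that
$$\psi_j\le\psi_i+\omega^{10}.\tag{3.16}$$
If not, apply (3.12) with $\delta=\gamma$ and $\theta=\cos(\psi_i/2)+\cos(\psi_j/2)$. By (3.13) and (3.14), the resulting $x\in F_{k+6}$ satisfies
$$|x_j-x_j^0|\le120\gamma\omega^{-20}\le\omega^{229}.$$
In block $i$, a step of length $r$ from $x_i^0$ along the angle bisector changes $M_a$ by at most $-r\omega^{20}/10+2r^2/\omega$. Taking $r=\omega^{21}/40$ gives $\min M_a\le M_a(x_i^0)-\omega^{41}/800$. Since $M_a$ is 4-Lipschitz, $|x_i-x_i^0|\ge\omega^{42}$. This contradicts (3.15).

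Consider three points of $F_{k+5}$ whose triangle in block $i$ has sides at least $\omega/2$ and area at least $\omega^2/8$. Their $j$th blocks are distinct by (3.15). Both angle sums equal $\pi$, so by (3.16) corresponding angles differ by at most $2\omega^{10}$. The sines of the angles in block $i$ are at least $\omega^2/4$. By the law of sines, the three ratios of corresponding sides agree up to a factor $1+O(\omega^8)$.

Any pair $x,x'\in F_{k+5}$ with $|x_i-x_i'|\ge\omega/2$ is linked to $y^0,y^1$ by three such triangles, namely $(x,x',y^\nu)$, $(x,y^\nu,y^{\nu'})$ and $(y^0,y^1,y^2)$. In each of the first two, choose the third vertex at distance at least $\omega/2$, in block $i$, from the line through the other two. Hence $\kappa_j>0$, and
$$|x_j-x_j'|=(1+O(\omega^8))\,\kappa_j|x_i-x_i'|\quad\text{if }|x_i-x_i'|\ge\omega/2.\tag{3.17}$$
For $x,x'\in F_{k+5}$ we also have
$$|x_j-x_j'|=O(\omega^8)\quad\text{if }|x_i-x_i'|\le\omega^{10}.\tag{3.18}$$
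Indeed, choose $\nu$ with $|y_i^\nu-x_i|\ge\omega$. By (3.16), the angle at $y_j^\nu$ between $x_j$ and $x_j'$ is $O(\omega^9)$. By (3.17), the two adjacent sides have ratio $1+O(\omega^8)$. Both (3.17) and (3.18) are trivial for $j=i$.

**Step 5: rounding to the lists.** Let $p\in F_{k_0}$. Suppose that $|p_i-v_i|\ge\omega$ for all $v\in\mathcal V\cup\{y\}$. Define $q_j=y_j$ for $j\in A$, and $q_j=p_j$ otherwise.

Apply (3.9) with $x=y$ and $w=p$, and multiply by $|y_i-p_i|$. By (3.17),
$$\sum_{j\in A}(1+O(\omega^8))\big(|y_j|-|p_j|-\sqrt\gamma\,\kappa_j/2\big)\le\sqrt\gamma.$$
Since $\|y-p\|\le1$, it follows that $\|q\|\le\|p\|+O(\omega^8)$.

We show that $q$ is close to $F_{k+6}$. Let $j\notin A$. By (B1), the hypothesis of (E2) holds with $n=k$, $\delta=\omega^{50}$, $r=\omega$ and some $b=y_j^\nu$. We claim that $(v_i,p_j)$ is $(k+3,\omega^{38})$-good for some $v\in\mathcal V$.

If $p_j=b$, then (E3) gives this for any $v$. Otherwise choose a signed basis vector $e$ with $\langle e,p_j-b\rangle\ge D^{-1/2}|p_j-b|$, and let $v\in\mathcal V$ be the $e$-extreme point. If $|v_j-p_j|\le\sqrt\gamma/\omega$, then $v$ itself is a witness. If not, (3.10) gives $\langle e,v_j-p_j\rangle\ge-2\omega|v_j-p_j|$. Since $D^{-1/2}\ge3\omega$, the angle at $p_j$ between $b$ and $v_j$ is then at least $\omega$, and (E3) proves the claim.

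Now apply (E2) to $(v_i,p_j)$ and $(p_i,p_j)$. It shows that $(y_i,p_j)$ is $(k+5,\omega^{29})$-good. By (3.18), its witness is within $O(\omega^8)$ of $y$ in every block of $A$. Thus every pair of blocks of $q$ with exactly one index in $A$ is $(k+5,O(\omega^8))$-good. The remaining pairs have witness $y$ or $p$. By (3.11), there is $p'\in F_{k+6}$ with
$$\|p'-q\|\le\omega^2,\qquad\|p'\|\le\|p\|+\omega^2.$$

Finally, start from a minimum-norm fixed point $p\in F_0$ and go through the stages. Keep $p$ if stage $i$ is thin or if $p_i$ is already within $\omega$ of $\Gamma_i$. Otherwise replace $p$ by $p'$. After stage $i$, we have $p\in F_{11di}$ and $\operatorname{dist}(p_i,\Gamma_i)=O(\sqrt{D\omega})$. A later replacement either moves this block by at most $\omega^2$ or puts it within $\omega^2$ of its list. Since $d\omega^2\le\omega$ and $\tau_K=\omega$, the final point has the required properties. ∎

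*Proof of Theorem 3.6.* Rescale so that $R=1/2$, and let $t$ be as in Algorithm 3.4 with $N=d$. Apply Lemma 3.7 with $\omega=ct^2/D$, where $c$ is a small absolute constant. Its point $p$ satisfies (3.7) and $\|p\|\le m(T)+\varepsilon/2$. Run Algorithm 3.4 with the resulting lists, which have polynomial size. The two facts in the proof of Theorem 3.5 give (1.3) with $\rho=1$. ∎

We turn to running time. Let $X=\ell_1^d$ with $d<\infty$. Then $C$ is a box, possibly unbounded, and $\|x\|=\|u\|+\|x-u\|$ on $C$. We assume that the data are rational and that an oracle returns $Tx$ to any requested precision. *Polynomial time* means deterministic time polynomial in $d$, $L$, $R/\varepsilon$ and the length of the data.

**Algorithm 3.8.** *Use the test of Algorithm 3.4(a) with $N=d$. Put $\eta=\varepsilon/(2d)$ and $n=\lceil2R/\eta\rceil+2d$. To each $v=(i,\sigma,k)$, where $i\le d$, $\sigma=\pm1$ and $0\le k\le n$, assign the label $(i,\sigma)$ and the cell*
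$$H_v=\{x\in C:\sigma(x_i-u_i)\le k\eta\}.$$

(a) *Let $Z$ be the set of $v$ for which $H_v$ is rejected. Form a graph $\mathcal G$ on the remaining triples, joining $v$ and $v'$ if their labels differ and $H_v\cap H_{v'}$ is rejected.*

(b) *Find a vertex cover $Y$ of $\mathcal G$ within a factor $\rho\in[1,2]$ of the minimum size.*

(c) *For each label, select the triple outside $Z\cup Y$ with least $k$. Let $B$ be the intersection of the $2d$ selected cells, and return $\tilde y_B$.*

**Theorem 3.9.** *Consider Lipschitz pseudocontractions of boxes in $\ell_1^d$, and let $\rho\in[1,2]$ be rational.*

(i) *Algorithm 3.8 attains ratio $\rho$. Ratio $\rho$ is attainable in polynomial time if and only if minimum vertex cover has a polynomial-time $\rho$-approximation. The same equivalence holds for nonexpansive mappings of $[0,1]^d$.*

(ii) *If $T+cI$ is order-preserving for some $c\ge0$, then ratio 1 is attainable in polynomial time.*

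*Proof.* (i) Let $p$ be a minimum-norm fixed point, and put $Y_p=\{v:p\notin H_v\}$. Then $|Y_p|\le\|p-u\|/\eta+d$. By (A1), $Z\subset Y_p$ and $Y_p\setminus Z$ covers $\mathcal G$. Hence
$$|Z|+|Y|\le\rho|Y_p|\le n,$$
so the selection in (c) is possible. The selected indices $k$ sum to at most $|Z|+|Y|$. Thus every $x\in B$ satisfies
$$\|x\|\le\|u\|+\rho\|p-u\|+2d\eta\le\rho\,m(T)+\varepsilon.$$
The selected cells contain $u$, and their pairwise intersections are accepted. By (3.3), (A2) and (A3), the output has residual at most $\varepsilon$.

Everything except (b) takes polynomial time. Indeed, the contraction estimate of Lemma 2.1 allows each step of (3.5) to be rounded within $C$ with inverse-polynomial error, at the price of polynomially many further steps.

Conversely, take a graph on $\{1,\dots,d\}$ with edge set $E\neq\emptyset$ and vertex cover number $\tau$. For $e=\{i,j\}\in E$, let $T_e$ act on the coordinates $i,j$ of $[0,1]^d$ as in (1.2), leaving the others unchanged. It replaces them by $1-(x_j-x_i)_+$ and $1-(x_i-x_j)_+$, so it is nonexpansive. Therefore $T=|E|^{-1}\sum_eT_e$ is nonexpansive, and
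$$\|x-Tx\|=\frac2{|E|}\sum_{\{i,j\}\in E}(1-\max\{x_i,x_j\}).$$
In particular, $m(T)=\tau$.

Let $b$ be the denominator of $\rho$, and take $R=d$ and $\varepsilon=1/(2bd^3)$. If $x$ satisfies (1.3), then $\{i:x_i\ge1-\varepsilon|E|/2\}$ is a vertex cover of size at most
$$\|x\|+d\varepsilon|E|/2<\rho\tau+1/b.$$
By integrality, its size is at most $\rho\tau$.

(ii) For small $h$, the mapping $(v,w)\mapsto(1-h)v+\frac h2(w+Tv)$ is order-preserving. By Lemma 2.1, so are $J$ and $U$.

Let $v,v'\notin Z$ both have sign $+1$. Put $y=y_{H_v}$, $y'=y_{H_{v'}}$ and $w=y\wedge y'\in H_v\cap H_{v'}$. Since $Uw\le Uy\wedge Uy'$,
$$\|(Uw-w)_+\|\le\|Uy-y\|+\|Uy'-y'\|.$$
Since $w\le y$,
$$\sum_i(w-Uw)_i\le\|y-Uw\|-\|y-w\|\le\|y-Uy\|.$$
Now $\|w-Uw\|=\sum_i(w-Uw)_i+2\|(Uw-w)_+\|$, and $\|w-u\|\le\|y-u\|+\|y'-u\|$. It follows that
$$\Phi(H_v\cap H_{v'})\le\varphi(w)\le3(\varphi(y)+\varphi(y'))\le66tR.$$
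For sign $-1$, use $y\vee y'$ in the same way.

We may therefore omit all edges between triples of equal sign. The norm estimate in (i) is unchanged, and $\varphi(\tilde y_B)\le(66\binom{2d}2+2)tR$ still permits (A3). The remaining graph is bipartite, so König's theorem gives a minimum cover in polynomial time. ∎

By the known hardness of vertex cover, every ratio below $\sqrt2$ is NP-hard [11]. Under the Unique Games Conjecture, so is every ratio below 2 [12]. We end with bounds that need no complexity assumption.

**Theorem 3.10.** *The following hold for deterministic methods.*

(i) *On boxes in $\ell_1^d$, a single path attains ratio 2 with a number of evaluations depending only on $L$ and $R/\varepsilon$. For $1\le\rho<2$, at least $(2-\rho)d/4$ evaluations are necessary for nonexpansive mappings of $[0,1]^d$, with $R=d$ and $\varepsilon=(2-\rho)R/8$.*

(ii) *On boxes inside the ball of radius $R$ in $\ell_1^d$, ratio 1 is attainable with $O(d^5(R/\varepsilon)\log(dLR/\varepsilon))$ evaluations. At least $1/(4\varepsilon)-1$ are necessary for nonexpansive mappings of $[0,1]^2$.*

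(iii) *If one block is $\ell_\infty^s$ with $s\ge2$, and $\varepsilon\le1/6$, then ratio 1 can require $(12\varepsilon)^{1-s}$ evaluations, with $L=R=1$.*

*Proof.* (i) Take $S=I$ and $\beta=1/2$ in (3.1). For a minimum-norm fixed point $p$, we have $\|x-p\|\le(1-t)\|x-p\|+t\|u-p\|$. Thus $\|x-p\|\le\|u-p\|\le m(T)$. It follows that $\|x\|\le2m(T)$ and $\|x-Tx\|=t\|x-u\|\le2tR$. Take $t=\varepsilon/(4R)$ and apply Lemma 2.1.

For the lower bound, run the method on the constant mapping with value $b=(1,\dots,1)$. Its output has norm at least $d-\varepsilon$. Suppose that it evaluates at $z^1,\dots,z^k$ with $k<d$. Let $f$ be an extreme point of
$$\{f\in[-1,1]^d:\langle f,b-z^l\rangle=0\text{ for }l\le k\}.$$
At least $d-k$ coordinates of $f$ equal $\pm1$. After a change of sign, $A=\{i:f_i=1\}$ has at least $(d-k)/2$ elements. The nonexpansive mapping
$$T'x=b-P_{[0,1]}\big(\langle f,b-x\rangle/|A|\big)\mathbf 1_A$$
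gives the same answers and fixes $b-\mathbf 1_A$. Therefore $d-\varepsilon\le\rho(d+k)/2+\varepsilon$, which gives $k\ge(2-\rho)d/4$.

(ii) The proof of Theorem 3.9(i) uses only two properties of $\mathcal G$. The cell of an edge contains no minimum-norm fixed point, and the cell of a non-edge with different labels has $\Phi\le11tR$. The first property passes to smaller cells, and the second to larger cells.

For each pair of labels, start at the indices $(k,l)=(0,n)$. On acceptance, declare all $(k',l)$ with $k'\ge k$ non-edges and decrease $l$. On rejection, declare all $(k,l')$ with $l'\le l$ edges and increase $k$. This settles every pair with $O(d^2n)$ tests in total. Perform each test by Lemma 2.2, at a cost of $O(d^2\log(dLR/\varepsilon))$ evaluations, and take a minimum cover.

For the lower bound, let $f:[-1,1]\to\mathbb R$ be 1-Lipschitz with $|a|\le f(a)\le1$, and put
$$T_fx=\tfrac12\big(f(a)+a,\ f(a)-a\big),\qquad a=x_1-x_2.$$
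This is a nonexpansive retraction of $[0,1]^2$ with $m(T_f)=\min f$. For $f\equiv1$, the output has norm at least $1-\varepsilon$. After $k$ evaluations, some open subinterval of $(-1/2,1/2)$ of length $1/(k+1)$ contains no queried value of $a$. Lower $f$ there by a tent of depth $1/(2k+2)$. The answers do not change, so $1/(2k+2)\le2\varepsilon$.

(iii) Take $C_1=[0,1]^s$ and all other $C_i=\{0\}$. Put $T_f(\xi,r)=(\xi,f(\xi))$, where $f:[0,1]^{s-1}\to[0,1]$ is 1-Lipschitz. For $f\equiv1$, the output has norm at least $1-\varepsilon$.

There are at least $(12\varepsilon)^{1-s}$ disjoint open balls of radius $3\varepsilon$ centered in $[0,1/2]^{s-1}$. If the ball about $\xi_0$ contains no queried $\xi$, then
$$f(\xi)=\min\{1,\ 1-3\varepsilon+\|\xi-\xi_0\|_\infty\}$$
gives the same answers. But now $m(T_f)\le1-3\varepsilon$, contradicting (1.3). ∎

## References

[1] K. A. Baker and A. F. Pixley, *Polynomial interpolation and the Chinese remainder theorem for algebraic systems*, Math. Z. **143** (1975), 165–174.

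[2] X. Chen, Y. Li and M. Yannakakis, *Computing a fixed point of contraction maps in polynomial queries*, Proc. 56th ACM Symposium on Theory of Computing, 2024.

[3] C. Daskalakis, G. Farina and B. H. Zhang, *Polynomial-time computation of $\ell_p$-contraction fixed points for even $p$*, arXiv:2607.23863.

[4] K. Deimling, *Zeros of accretive operators*, Manuscripta Math. **13** (1974), 365–374.

[5] X. Dong, Y. Yao, R. Chen and Y.-C. Liou, *Convergence of the path and its discretization to the minimum-norm fixed point of pseudocontractions*, manuscript revised March 2014.

[6] T. Feder, *A new fixed point approach for stable networks and stable marriages*, J. Comput. System Sci. **45** (1992), 233–284.

[7] T. Feder, *Stable networks and product graphs*, Mem. Amer. Math. Soc. **116** (1995), no. 555.

[8] S. Haslebacher, J. Lill, P. Schnider and S. Weber, *Query-efficient fixpoints of $\ell_p$-contractions*, arXiv:2503.16089.

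[9] D. S. Hochbaum, N. Megiddo, J. Naor and A. Tamir, *Tight bounds and 2-approximation algorithms for integer programs with two variables per inequality*, Math. Programming **62** (1993), 69–83.

[10] L. A. Karlovitz, *On nonexpansive mappings*, Proc. Amer. Math. Soc. **55** (1976), 321–325.

[11] S. Khot, D. Minzer and M. Safra, *Pseudorandom sets in Grassmann graph have near-perfect expansion*, Ann. of Math. **198** (2023), 1–92.

[12] S. Khot and O. Regev, *Vertex cover might be hard to approximate to within $2-\varepsilon$*, J. Comput. System Sci. **74** (2008), 335–349.

[13] L. Liu, *Approximation of fixed points of a strictly pseudocontractive mapping*, Proc. Amer. Math. Soc. **125** (1997), 1363–1366.

[14] S. Matsushita and W. Takahashi, *Approximating fixed points of nonexpansive mappings in a Banach space by metric projections*, Appl. Math. Comput. **196** (2008), 422–425.

[15] S. Reich, *Strong convergence theorems for resolvents of accretive operators in Banach spaces*, J. Math. Anal. Appl. **75** (1980), 287–292.
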